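# Distributionally Robust Learning at Every Robustness Level: Lower Bounds and Nearly Matching Rates for Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Gürbüzbalaban and Ruszczyński showed that $\mathcal O(\varepsilon^{-3})$ samples bring the squared gradient of the Moreau envelope of a mean–semideviation risk below $\varepsilon$, for one fixed robustness level. We determine, up to logarithmic factors, the number of stochastic oracle calls needed to do this for all levels in an arbitrary set $\mathcal K\subset[0,1]$. The losses are weakly convex, with square-integrable Lipschitz constants and bounded variance. The problem constants are fixed and the dimension is unrestricted. A uniform grid of $m$ levels costs $\tilde\Theta(\varepsilon^{-2}\min\{m,\varepsilon^{-1/4}\})$ calls, and the whole interval costs $\tilde\Theta(\varepsilon^{-9/4})$. These two lower bounds already hold for smooth convex losses in logarithmic dimension. The upper bound is attained by a continuation method in which the robustness level performs a random walk.

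## 1. Introduction

This paper concerns the family of distributionally robust learning problems

$$\min_{x\in X}\ \max_{\mathbb Q\in\mathcal M_\varkappa(\mathbb P)}\ \mathbb E_{D\sim\mathbb Q}[\ell(x,D)],\qquad \varkappa\in\mathcal K\subset[0,1]. \tag{1}$$

Here $\ell(x,D)$ is the loss of the model $x$ on the data point $D$. The ambiguity set $\mathcal M_\varkappa(\mathbb P)$ consists of the measures whose density with respect to $\mathbb P$ is $1+\xi-\mathbb E\xi$, with $0\le\xi\le\varkappa$. The inner maximum equals the mean–semideviation risk (Ruszczyński and Shapiro, 2006):

$$F_\varkappa(x)=h(x)+\varkappa\,d(x),\qquad h(x)=\mathbb E[\ell(x,D)],\qquad d(x)=\mathbb E\big[(\ell(x,D)-h(x))_+\big].$$

Zhu, Gürbüzbalaban and Ruszczyński (2023) write this as a composition $F_\varkappa(x)=f_\varkappa(x,h(x))$, where

$$f_\varkappa(x,u)=u+\varkappa\,\mathbb E\big[(\ell(x,D)-u)_+\big],$$

and track the inner mean $h$ along the iterates. For weakly convex losses, they need $\mathcal O(\varepsilon^{-3})$ samples to make the expected squared gradient of the Moreau envelope at most $\varepsilon$.

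That guarantee concerns one value of $\varkappa$. The appropriate value depends on a distribution shift that is unknown during training, and their experiments accordingly train with several values. We ask what it costs to serve a whole set of levels, and how much work different levels can share.

**Contributions.** We show that the answer is governed by one geometric quantity:

$$W(\mathcal K,\varepsilon)=\sup\big\{k\varkappa_1^2:\ k\ge1,\ \ \varkappa_1<\dots<\varkappa_k\text{ in }\mathcal K,\ \ \varkappa_{j+1}-\varkappa_j\ge k\sqrt\varepsilon\ \text{ for all }j<k\big\}. \tag{2}$$

We use the assumptions of Zhu et al. for non-smooth losses, with normalized constants. One oracle call evaluates the loss of a fresh data point at two models. For every nonempty $\mathcal K$ and small $\varepsilon$, the dimension-free complexity of (1) is

$$\tilde\Theta\big((1+W(\mathcal K,\varepsilon))\,\varepsilon^{-2}\big)$$

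(Theorem 10). The main special cases are as follows.

| Set of levels | Oracle calls, up to logarithms |
|---|---|
| one level | $\varepsilon^{-2}$ |
| $\{1/m,2/m,\dots,1\}$ | $\varepsilon^{-2}\min\{m,\varepsilon^{-1/4}\}$ |
| $[0,a]$ | $\varepsilon^{-2}+a^{5/2}\varepsilon^{-9/4}$ |
| $[0,1]$ | $\varepsilon^{-9/4}$ |

On a uniform grid of up to $\varepsilon^{-1/4}$ levels, no form of warm starting saves more than logarithmic factors in the worst case. Beyond that size, further levels are essentially free. All levels together cost less than the $\mathcal O(\varepsilon^{-3})$ guarantee for one level. The excess over $\varepsilon^{-2}$ is caused entirely by the inner mean, since it disappears when $h$ can be evaluated exactly.

**Related Work.** Gürbüzbalaban et al. (2022) proved asymptotic convergence for (1) at a fixed level. We quote all later rates in terms of the *squared* stationarity measure. Davis and Drusvyatskiy (2019) obtained $\mathcal O(\varepsilon^{-2})$ for risk-neutral weakly convex problems. For non-smooth weakly convex compositions, Hu et al. (2023) obtained $\mathcal O(\varepsilon^{-3})$. Chen et al. (2025) reached $\tilde{\mathcal O}(\varepsilon^{-5/2})$ for a smoothed objective, and for the original objective when the inner map is smooth with a nondegenerate Jacobian. Jia et al. (2024) treated convex semideviation problems by a lifting reformulation. All these results concern a single objective.

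**Lower bounds.** Arjevani et al. (2023) proved an $\Omega(\varepsilon^{-2})$ bound for smooth stochastic problems. Li and Pan (2026) give lower bounds for weakly convex minimization with an exact oracle. Our baseline term $\varepsilon^{-2}$ is therefore not new in substance: Proposition 4 adapts the construction of Arjevani et al. to our class. The new lower bound is the term $W\varepsilon^{-2}$. For general stochastic nonconvex–concave minimax problems, Wu et al. (2026) proved $\Omega(\varepsilon^{-3})$ for zero-respecting methods. Our upper bound exploits the special structure of (1).

**Solution paths.** Giesen et al. (2012) showed that $\mathcal O(\eta^{-1/2})$ points approximate a concavely parameterized solution path to accuracy $\eta$ in objective value; see also Ndiaye et al. (2019). The same square-root geometry underlies (2). Dong et al. (2025) bound the gradient complexity of learning a path of smooth strongly convex problems. These works rely on approximate global minimizers, which are out of reach here.

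**Notation and Preliminaries.** A function $q$ is $\delta$-weakly convex if $q+\frac\delta2\|\cdot\|^2$ is convex. Its subgradients $g\in\partial q(x)$ satisfy

$$q(y)\ge q(x)+\langle g,y-x\rangle-\tfrac\delta2\|y-x\|^2. \tag{3}$$

The letters $c,C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide absolute powers of $\log(1/\varepsilon)$.

To *estimate* a mean within $\alpha$, we use the median of means (Nemirovski and Yudin, 1983). If the variance is at most $v^2$, then $\mathcal O((1+v^2/\alpha^2)\log(1/\beta))$ independent samples give error at most $\alpha$ with probability at least $1-\beta$.

## 2. The Oracle Model

An instance consists of a convex compact set $X\subset\mathbb R^n$, a point $x^0\in X$, and a random loss. The method knows $X$ and $x^0$.

**Assumption 1.** On an open convex neighborhood of $X$, the function $\ell(\cdot,D)$ is $\tilde\delta(D)$-weakly convex and $\tilde L(D)$-Lipschitz. Moreover,

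$$\mathbb E[\tilde\delta(D)]\le1,\qquad \mathbb E[\tilde L(D)^2]\le1,\qquad \sup_{x\in X}\operatorname{Var}\ell(x,D)\le1,\qquad h(x^0)-\min_Xh\le1.$$

**Assumption 2.** The loss is accessed through oracle calls. In a call, the method chooses two points of $X$. The oracle draws a fresh $D\sim\mathbb P$ and returns the value and a subgradient of $\ell(\cdot,D)$ at both points.

**Remark 1.** Any finite constants in Assumption 1 can be brought to this form by rescaling $x$ and $\ell$. Two evaluations per data point are what the SPIDER tracker of Zhu et al. uses.

We keep their stationarity measure. Let $\varphi_\varkappa$ equal $F_\varkappa$ on $X$ and $+\infty$ elsewhere. With $\bar\rho=2+3\varkappa$, set

$$\hat x=\operatorname*{argmin}_y\Big\{\varphi_\varkappa(y)+\frac{\bar\rho}2\|y-x\|^2\Big\},\qquad G_\varkappa(x)=\bar\rho\,\|x-\hat x\|.$$

Thus $G_\varkappa(x)$ is the norm of the gradient of the Moreau envelope. Optimality of $\hat x$ gives

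$$G_\varkappa(x)\ge\operatorname{dist}(0,\partial\varphi_\varkappa(\hat x)). \tag{4}$$

Let $N(\mathcal K,\varepsilon)$ be the least $N$ for which some randomized method, on every instance, makes at most $N$ calls and returns points $x_\varkappa\in X$ satisfying $\mathbb E[G_\varkappa(x_\varkappa)^2]\le\varepsilon$ for every $\varkappa\in\mathcal K$.

**Lemma 2.** *Let Assumption 1 hold, and let $\varkappa\in[0,1]$, $x\in X$ and $r>0$.*

1. *The function $d$ is $\frac12$-Lipschitz on $X$, with values in $[0,\frac12]$. The function $f_\varkappa(x,\cdot)$ is nondecreasing and $1$-Lipschitz.*
2. *The function $F_\varkappa$ is $(1+\varkappa)$-weakly convex, and $G_\varkappa(x)\le3$.*
3. *We have $G_\varkappa(x)\le\max\{5r,\,4\Gamma_\varkappa(x)/r\}$, where*
$$\Gamma_\varkappa(x)=F_\varkappa(x)-\min\{F_\varkappa(y):y\in X,\ \|y-x\|\le r\}.$$

*Proof.* We have $d(x)=\frac12\mathbb E|\ell(x,D)-h(x)|\le\frac12$. Also, $|d(x)-d(y)|$ is at most half the standard deviation of $\ell(x,D)-\ell(y,D)$. The slopes of $f_\varkappa(x,\cdot)$ lie in $[1-\varkappa,1]$. This proves part 1.

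The densities in (1) lie in $[0,1+\varkappa]$, so $F_\varkappa$ is a supremum of $(1+\varkappa)$-weakly convex functions. It is $\frac32$-Lipschitz on $X$. Hence $R=\|x-\hat x\|$ satisfies $\frac{\bar\rho}2R^2\le\frac32R$, which proves part 2.

If $R\le r$, then $G_\varkappa(x)\le5r$. Otherwise put $y=x+\frac rR(\hat x-x)$. The function $\Phi=\varphi_\varkappa+\frac{\bar\rho}2\|\cdot-x\|^2$ is $\frac{\bar\rho}2$-strongly convex, so $\Phi(x)-\Phi(\hat x)\ge\frac{\bar\rho}4R^2$. By convexity,

$$F_\varkappa(y)\le\Phi(y)\le F_\varkappa(x)-\tfrac r4G_\varkappa(x).\qquad\blacksquare$$

## 3. Lower bounds for continuously differentiable losses

The hard instance makes each of $k$ levels select a different vertex of a polytope. At that vertex, the risk has a kink in one further coordinate, located where one scenario's loss equals the mean loss. Finding the kink accurately enough requires the mean to accuracy of order $\varepsilon/\varkappa_1$. Samples taken near one vertex say nothing about the mean at another.

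**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Under Assumptions 1 and 2, if $\varepsilon\le\varepsilon_0$ and $W=W(\mathcal K,\varepsilon)\ge\sqrt\varepsilon$, then*

$$N(\mathcal K,\varepsilon)\ge c\,W\varepsilon^{-2}.$$

*The hard instances have $n=\mathcal O(\log(1/\varepsilon))$, $\operatorname{diam}X\le4$, and convex losses with Lipschitz gradients.*

*If the method may also store data points and evaluate them again, at the price of one call per evaluation, the same bound holds with smooth, possibly nonconvex, losses.*

*Proof.* **Step 1: the feasible set.** Let $c_0\in(0,1]$ be the absolute constant chosen in Step 2, and put $\nu=24\sqrt\varepsilon/c_0$. Choose a $k'$-tuple in (2) with $k'\varkappa_1^2\ge W/2$. Since $k'(k'-1)\sqrt\varepsilon\le1$, we have $k'\le2\varepsilon^{-1/4}$, and so $\varkappa_1^2\ge\varepsilon^{3/4}/4$. For small $\varepsilon_0$, it follows that

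$$\nu\le\mu:=\nu/\varkappa_1\le1/3.$$

Keep the first $k=\max\{1,\lfloor k'\sqrt\varepsilon/(200\nu)\rfloor\}$ levels. Their gaps are at least $200k\nu$, and $k\varkappa_1^2\ge cW$.

Take unit vectors $v_1,\dots,v_k$ with pairwise inner products at most $\frac12$. By Hoeffding's inequality for random sign vectors, they exist in dimension $\mathcal O(\log(k+1))$. Set

$$t_j=1-\frac jk,\qquad a_1=0,\qquad a_{j+1}=a_j+\frac{\varkappa_j+\varkappa_{j+1}}{2k},\qquad p_j=(a_j,t_j,v_j).$$

The feasible set is $X=\operatorname{conv}\{p_1,\dots,p_k\}\times[0,2]$. We write its points as $x=(a,t,z,y)$ and take any $x^0\in X$. The polytope has diameter at most $3$, and $X$ has diameter at most $4$.

The increment of $a_i+\varkappa t_i$ from $i$ to $i+1$ is $\frac1k\big(\frac{\varkappa_i+\varkappa_{i+1}}2-\varkappa\big)$. Therefore

$$a_i+\varkappa_jt_i\ge a_j+\varkappa_jt_j+100\nu\qquad(i\ne j). \tag{5}$$

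**Step 2: the losses.** Let $\psi_j(z)=(8\langle v_j,z\rangle-7)_+^2$. Since $\|v_i+v_j\|\le\sqrt3$ for $i\neq j$, these functions have disjoint supports in the ball $\|z\|<1.01$.

Fix unknown signs $\theta\in\{-1,1\}^k$. We use random variables $\xi_j$ with means $\nu(1+\theta_j\mu)$, drawn from one of two laws:

- **(a)** $\xi_j=B\zeta_j/\nu$, where $B\sim\operatorname{Bernoulli}(\nu^2)$, each $\zeta_j\in\{0,2\}$ has mean $1+\theta_j\mu$, and $B,\zeta_1,\dots,\zeta_k$ are independent.
- **(b)** The $\xi_j\in\{-1,1\}$ are independent.

Put $\Xi(z)=\sum_j\xi_j\psi_j(z)$ and $\bar\Xi(z)=\mathbb E\,\Xi(z)$. Independently of the $\xi_j$, the loss is one of the following three functions, each with probability $1/3$:

$$\ell_+=a+3(2+t)-\frac{\mu y}2+3\Xi(z),\qquad \ell_-=a-3(2+t)-\frac{\mu y}2,\qquad \ell_0=a+\mu y.$$

Under law (a), all losses are convex. Under either law, their values on $X$, their Lipschitz constants, and those of their gradients are at most $C(1+\max_j|\xi_j|)$. Also $\mathbb E\max_j\xi_j^2\le4$. Hence $c_0\ell$ satisfies Assumption 1 for an absolute constant $c_0$. We compute with $\ell$ and rescale afterwards.

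The mean is $h=a+\bar\Xi(z)$, and $\ell_-<h<\ell_+$ throughout $X$. The identity $d=\frac12\mathbb E|\ell-h|$ gives

$$F_\varkappa(x)=a+\varkappa(2+t)+\Big(1+\frac\varkappa2\Big)\bar\Xi(z)+\frac\varkappa6\,\big|\mu y-\bar\Xi(z)\big|. \tag{6}$$

This function is the same under both laws. It is a maximum of two convex functions, and so it is convex.

**Step 3: stationarity reveals the signs.** Let $y^j=\varkappa_1+\theta_j\nu$ and $x^j=(p_j,y^j)\in X$. Then $\mu y^j=\bar\Xi(v_j)$.

For $x\in X$, write $(a,t,z)$ as a convex combination of the $p_i$, with total weight $\lambda$ on the indices $i\ne j$. We have $\|z-v_j\|\le2\lambda$, and $\bar\Xi$ is $24\nu$-Lipschitz on the unit ball. From (5) and (6),

$$
\begin{aligned}
F_{\varkappa_j}(x)-F_{\varkappa_j}(x^j)&\ge100\nu\lambda-\tfrac32\cdot48\nu\lambda+\tfrac{\varkappa_j}6\big(\mu|y-y^j|-48\nu\lambda\big)\\
&\ge20\nu\lambda+\tfrac\nu6|y-y^j|\ \ge\ \tfrac\nu6\|x-x^j\|.
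\end{aligned}
$$

Now multiply the loss by $c_0$. By convexity, every subgradient of $\varphi_{\varkappa_j}$ at a point other than $x^j$ has norm at least $c_0\nu/6=4\sqrt\varepsilon$.

Suppose that $\theta_j(y-\varkappa_1)\le0$. If $\hat x\ne x^j$, then (4) gives $G_{\varkappa_j}(x)\ge4\sqrt\varepsilon$. If $\hat x=x^j$, then $G_{\varkappa_j}(x)\ge2\nu\ge4\sqrt\varepsilon$. By Markov's inequality, the output $x_{\varkappa_j}$ of a successful method therefore satisfies $\theta_j(y-\varkappa_1)>0$ with probability at least $15/16$.

**Step 4: the cost of each sign.** Say that a call *touches* $j$ if $\psi_j>0$ at one of its points, and let $N_j$ count such calls. By disjointness, $\sum_jN_j\le2N$.

Let each call reveal the type of the loss, the variable $B$ under law (a), and $\xi_j$ for each touched $j$. This information determines the oracle's answer.

Compare $\theta=(1,\dots,1)$ with the vector obtained by flipping its $j$th sign. A call that does not touch $j$ contributes nothing to the Kullback–Leibler divergence between the transcripts. A call that touches $j$ contributes at most $6\nu^2\mu^2$ under either law, by the bound

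$$\mathrm{KL}\big(\operatorname{Bernoulli}(p)\,\|\,\operatorname{Bernoulli}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.$$

Under law (b) this remains true when data points are reused. Indeed, each unrevealed $\xi_j$ is independent of the past, and revealing it a second time contributes nothing.

By Step 3, the total variation distance between the transcripts is at least $7/8$. Pinsker's inequality and the chain rule give $6\nu^2\mu^2\,\mathbb E_\theta[N_j]\ge1$. Summing over $j$,

$$N\ge\frac{k}{12\nu^2\mu^2}=\frac{k\varkappa_1^2}{12\nu^4}\ge cW\varepsilon^{-2}.\qquad\blacksquare$$

When all levels are small, ordinary nonconvexity becomes the main obstacle. The next proof uses the probabilistic zero-chain argument of Arjevani et al. (2023).

**Proposition 4.** *Under Assumptions 1 and 2, $N(\{\varkappa\},\varepsilon)\ge c\,\varepsilon^{-2}$ for all $\varkappa\in[0,\frac12]$ and all $\varepsilon$ below an absolute constant.*

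*Proof.* Fix smooth, bounded, nonnegative, nondecreasing functions $\chi$ and $\phi$ with bounded first and second derivatives. We require $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\phi'\ge8$ on $[-1,3]$.

Let $X$ be the unit ball and $x^0=0$. Put $\nu=2\sqrt\varepsilon/c_0$ and $T=\lfloor c_1\nu^{-2}\rfloor$, for small absolute constants $c_0,c_1$. Given orthonormal vectors $v_1,\dots,v_T$, set $z_0=4$, $z_i=\langle v_i,x\rangle/\nu$, and

$$q_i=\chi(z_{i-1}-2)\,\phi(z_i),\qquad \Theta_i=1-\chi\Big(\sum_{j\ge i}(z_j-1)_+^2\Big),\qquad Q=\nu^2\sum_{i=1}^Tq_i\Theta_i.$$

With $B\sim\operatorname{Bernoulli}(\nu^2)$, define

$$\ell=\tfrac12\|x\|^2-\nu^2\sum_{i=1}^Tq_i+(1-B/\nu^2)\,Q.$$

At each point, at most one product $q_i\Theta_i$ is nonzero. Hence $0\le Q\le C\nu^2$, $\|\nabla Q\|\le C\nu$, and $\nabla Q$ is $C$-Lipschitz. The sum $\nu^2\sum_iq_i$ has values at most $C\nu^2T$, gradient norm at most $C\nu\sqrt T$, and a bounded tridiagonal Hessian in the directions $v_i$. Thus $c_0\ell$ satisfies Assumption 1.

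Before rescaling, $d=(1-\nu^2)Q$, and therefore

$$F_\varkappa=\tfrac12\|x\|^2-\nu^2\sum_iq_i\big(1-\varkappa(1-\nu^2)\Theta_i\big).$$

Each summand is nondecreasing in every $z_j$, and its last factor is at least $\frac12$. If $z_T\le3$, let $i$ be the first index with $z_i\le3$. Then

$$\langle\nabla F_\varkappa(x),v_i\rangle\le\nu\big(z_i-\tfrac12\phi'(z_i)\big)\le-\nu.$$

For small $c_1$ and $\nu$, we also have $\langle\nabla F_\varkappa(x),x\rangle\ge\frac12$ on the unit sphere. Hence $\operatorname{dist}(0,\partial\varphi_\varkappa(x))\ge\nu$ at every $x\in X$ with $z_T\le3$.

Now rescale by $c_0$, and suppose $z_T(x)<1$. Either $z_T(\hat x)\le3$ and (4) applies, or $\|x-\hat x\|\ge2\nu$. In both cases, $G_\varkappa(x)\ge c_0\nu=2\sqrt\varepsilon$.

Draw $v_1,\dots,v_T$ uniformly at random. Let $m$ be the number of earlier calls with $B=1$, capped at $T$. Suppose a query point has $z_j<1$ for all $j>m$. Near that point:

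- the terms with $i>m+1$ vanish;
- $\Theta_{m+1}=1$ if $m<T$;
- the indices $j>m$ can be omitted from the other $\Theta_i$.

The resulting formula uses only $v_1,\dots,v_m$ when $B=0$, and at most one further vector, $v_{m+1}$, when $B=1$.

Consider a simulated oracle that always answers by this formula. Condition on the method's randomness, the variables $B$, and $v_1,\dots,v_m$. The next query, or the output, is then fixed, and each $v_j$ with $j>m$ is uniform on the unit sphere of the orthogonal complement. Chebyshev's inequality gives $\mathbb P(z_j\ge1)\le\nu^{-2}/(n-T)$.

For large $n$, with probability at least $3/4$, none of these events occurs at any query or at the output. The real and simulated runs then agree. If $N\le T/(4\nu^2)$, Markov's inequality shows that the final $m$ is below $T$ with probability at least $3/4$. So the output has $z_T<1$ with probability at least $\frac12$, and $\mathbb E[G_\varkappa^2]\ge2\varepsilon$ for some choice of the $v_i$. Thus $N>T/(4\nu^2)\ge c\varepsilon^{-2}$. ∎

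## 4. A nearly matching rate for non-smooth weakly convex loss functions

The method first builds short paths that are certain to contain nearly stationary points, without knowing which points they are. It then estimates $h$ accurately along those paths only.

Throughout this section, Assumptions 1 and 2 hold and $\varepsilon\le\frac12$. We put $r=\sqrt\varepsilon/145$ and $\beta=c_2r^6$, with $c_2$ a small absolute constant.

### 4.1 Tracking and local steps

We begin with a binary-tree form of SPIDER tracking (Fang et al., 2018). Asi et al. (2021) use such trees for gradient estimates.

**Lemma 5.** *Let $r^2\le\alpha\le r$, and let $x_0,\dots,x_S\in X$ be revealed adaptively, with $\|x_{i+1}-x_i\|\le r$. One can compute online values $\tilde h(x_i)$ using one estimate per point and $\tilde{\mathcal O}((1+rS)\alpha^{-2})$ calls in total. Each estimate fails with conditional probability at most $\beta$. If none fails, then $|\tilde h(x_i)-h(x_i)|\le\alpha$ for all $i$.*

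*Proof.* Let $J=\lceil\log_2(1/r)\rceil$, and make all estimates within $\alpha/(J+1)$. If $2^J$ divides $i$, estimate $h(x_i)$ directly. Otherwise let $2^j$ be the largest power of two dividing $i$. Estimate $h(x_i)-h(x_{i-2^j})$ by paired evaluations, whose variance is at most $4^jr^2$, and add $\tilde h(x_{i-2^j})$.

Each $\tilde h(x_i)$ is a sum of at most $J+1$ estimates. The number of calls is $\tilde{\mathcal O}(\alpha^{-2})$ times

$$1+S2^{-J}+\sum_{j<J}S2^{-j}4^jr^2\le1+3rS.\qquad\blacksquare$$

The *offset* of a pair $(x,u)$ is $b=u-h(x)$. The method does not know it. Nevertheless, it can locally minimize the shifted risk

$$F_\varkappa^b(y)=f_\varkappa(y,h(y)+b),$$

because $h(y)+b=u+h(y)-h(x)$ involves only a difference of means.

**Lemma 6 (local step).** *Let $\varkappa\in[0,1]$, let $(x,u)\in X\times\mathbb R$ have offset $b$, and put $Y=\{y\in X:\|y-x\|\le r\}$. There is a procedure using $\tilde{\mathcal O}(r^{-2})$ calls that, with probability at least $1-\beta$, does one of the following.*

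- *Serious step: it returns $(x',u')$ with $x'\in Y$, with offset in $[b,b+2r^2]$, and with $f_\varkappa(x',u')\le f_\varkappa(x,u)-r^2$.*
- *Null step: it correctly reports that $\min_YF^b_\varkappa\ge F^b_\varkappa(x)-29r^2$.*

*Proof.* We omit the subscript $\varkappa$. On $\Omega=Y\times[u-r,u+r]$, define $e(y,v)=h(y)+b-v$. Lemma 2 gives

$$F^b(y)\le f(y,v)+e(y,v)_+. \tag{7}$$

Let $y^*$ minimize $F^b$ on $Y$. Then $\omega^*=(y^*,h(y^*)+b)$ belongs to $\Omega$, with $e(\omega^*)=0$ and $f(\omega^*)=F^b(y^*)$.

We apply saddle-point stochastic approximation (Nemirovski et al., 2009) to $f+pe$, with $p\in[0,1]$. Start at $\omega_1=(x,u)$ and $p_1=0$. At $\omega_t=(y_t,v_t)$, query $(y_t,x)$. Let $g\in\partial\ell(y_t,D)$ be the returned subgradient, let $I=\mathbf 1\{\ell(y_t,D)\ge v_t\}$, and set

$$g_t=\big((\varkappa I+p_t)g,\ 1-\varkappa I-p_t\big),\qquad \tilde e_t=u+\ell(y_t,D)-\ell(x,D)-v_t,$$

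$$\omega_{t+1}=\Pi_\Omega(\omega_t-r^2g_t),\qquad p_{t+1}=\Pi_{[0,1]}(p_t+\tilde e_t/2).$$

Conditionally on the past, $\mathbb E\|g_t\|^2\le5$. The variable $\tilde e_t$ has conditional mean $e(\omega_t)$, variance at most $r^2$, and second moment at most $4r^2$.

Run $T=\lceil r^{-2}\rceil$ iterations, and write $\operatorname{av}$ for the average over $t$. By (3) and $\|y_t-y^*\|\le2r$,

$$f(\omega_t)+p_te(\omega_t)-F^b(y^*)\le\big\langle\mathbb E[g_t\mid\text{past}],\,\omega_t-\omega^*\big\rangle+4r^2.$$

Telescoping $\|\omega_t-\omega^*\|^2$, whose initial value is at most $2r^2$, gives

$$\mathbb E\operatorname{av}\big[f(\omega_t)+p_te(\omega_t)\big]\le F^b(y^*)+\tfrac1T+\tfrac52r^2+4r^2\le F^b(y^*)+7.5r^2.$$

Telescoping $(p_t-p)^2$ for $p=0$ and $p=1$ gives

$$(\operatorname{av}\tilde e_t)_+\le\operatorname{av}(p_t\tilde e_t)+\tfrac1T+\tfrac14\operatorname{av}\tilde e_t^{\,2}.$$

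Since $\mathbb E|\operatorname{av}(\tilde e_t-e(\omega_t))|\le r/\sqrt T\le r^2$, we obtain

$$\mathbb E(\operatorname{av}e(\omega_t))_+\le\mathbb E\operatorname{av}\big[p_te(\omega_t)\big]+3r^2.$$

Both $f$ and $e$ become jointly convex after adding $\frac12\|y-x\|^2$. Passing to the averaged point thus costs at most $r^2/2$ for each. By (7), the candidate $\bar y=\operatorname{av}y_t$ satisfies $\mathbb EF^b(\bar y)\le F^b(y^*)+12r^2$. By Markov's inequality, among $\lceil\log_2(2/\beta)\rceil$ independent candidates, one is $24r^2$-optimal with probability at least $1-\beta/2$.

Test each candidate $y$ as follows.

1. Compute an estimate $\tilde\Delta$ of $h(y)-h(x)$ within $r^2$, and put $u'=u+\tilde\Delta+r^2$. The offset of $(y,u')$ lies in $[b,b+2r^2]$, and $|u'-u|\le3r$.
2. Estimate $f(y,u')-f(x,u)$ within $r^2$ by paired evaluations, whose variance is at most $16r^2$.
3. If this estimate is at most $-2r^2$, return $(y,u')$ as a serious step.

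With $\tilde{\mathcal O}(r^{-2})$ calls, all these estimates are accurate with probability at least $1-\beta/2$. An accepted pair then has the required properties. A rejected candidate satisfies

$$F^b(y)\ge f(y,u')-2r^2\ge F^b(x)-5r^2.$$

If all candidates are rejected, this inequality for the $24r^2$-optimal one justifies a null step. ∎

Until the proof of Theorem 10, we analyze an *ideal run*, in which the output of any failed estimate or local step is replaced by a correct one. A correct output of a local step always exists: either the null step is valid or $\omega^*$ is a valid serious step.

### 4.2 One level

A null step certifies near-stationarity only if its offset is small. The following procedure forces such a step to occur, although it tracks $h$ only to a coarse accuracy $w\in[r^2,r]$.

> **Algorithm 1: sweep at level $\varkappa$ from $x$.** A tracker of accuracy $w$ supplies $\tilde h$ at the current point.
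>
> 1. Set $u=\tilde h(x)+w$.
> 2. While $u\ge\tilde h(x)-w$, perform a local step at $(x,u)$.
>    - After a serious step, replace $(x,u)$ by $(x',u')$.
>    - After a null step, record $(x,u)$ and decrease $u$ by $r^2$.

**Lemma 7.** *Suppose a sweep started at $x$ has reached $x'$ after $S$ serious and $Z$ null steps. Then*

$$r^2S\le F_\varkappa(x)-F_\varkappa(x')+5w,\qquad Z\le2S+5w/r^2.$$

*The sweep terminates, and some recorded pair has offset in $[0,r^2)$.*

*Proof.* The initial offset is in $[0,2w]$. The offset is at least $-2w$ before each local step, and hence at least $-3w$ at all times.

The value $f_\varkappa$ starts at most at $F_\varkappa(x)+2w$ and is currently at least $F_\varkappa(x')-3w$. It falls by at least $r^2$ at serious steps and does not increase at null steps. This gives the first inequality. The second follows from $-3w\le2w+2r^2S-r^2Z$. Together they imply termination.

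The final offset is negative, and serious steps never decrease the offset. It therefore first becomes negative at a null step, taken from an offset in $[0,r^2)$. ∎

### 4.3 Many levels

Fix $a\in[r,1]$ and a nonempty set $\mathcal B\subset[0,a]$. Let $M$ be the largest $k$ such that $\mathcal B$ contains $k$ points with gaps at least $kr$. Then $M^2r\le2$. Put

$$s=Mr\le1,\qquad w=r/M\in[r^2,r],\qquad m=\lceil1/s\rceil\le2/s.$$

Call the cell $[is,(i+1)s)$ *active* if it meets $\mathcal B$. Active cells have indices in $[0,m]$. There are at most $3M$ of them. Otherwise, taking a point from every third active cell would give $M+1$ points with gaps exceeding $2s\ge(M+1)r$.

The method maintains a finite *pool* of points. For each pool point, it stores an estimate $\bar h$ of $h$ within $r$, and an estimate $\bar d$ of $\mathbb E(\ell-\bar h)_+$ within $r$. Thus $|\bar d-d|\le2r$. The two estimates cost $\tilde{\mathcal O}(r^{-2})$ calls.

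A *crossing* of the active cell $i$ consists of the following steps.

1. Choose a pool point $y_0$ minimizing $\bar h+is\,\bar d$, and start a tracker of accuracy $w$ there.
2. For $j=0,\dots,M-1$, sweep at level $is+jr$ from $y_j$, continuing the same tracker, and call the endpoint $y_{j+1}$. If $is+jr>a$, skip the sweep and set $y_{j+1}=y_j$.
3. Add $y_1,\dots,y_M$ to the pool.

If the crossing makes $S$ serious steps, its *load* is $\Lambda=r^2S+r$. For the analysis, define the concave function

$$V(\varkappa)=\min_{x\in\text{pool}}\{h(x)+\varkappa d(x)\},\qquad\varkappa\in\mathbb R.$$

The next inequality is the reason for using a random walk.

**Lemma 8.** *If $V$ and $V'$ are these functions before and after a crossing of cell $i$, then*

$$\frac{V'((i-1)s)+V'((i+1)s)}2\le V(is)-\frac{r^2S}2+11r. \tag{8}$$

*A complete or partial crossing with load $\Lambda$ uses $\tilde{\mathcal O}(\Lambda r^{-4})$ calls.*

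*Proof.* Write $F_\varkappa=h+\varkappa d$ for all real $\varkappa$, and let $E_j=F_{is+jr}(y_j)$. The choice of $y_0$ gives $E_0\le V(is)+6r$.

Let $d^*=\max_{1\le j\le M}d(y_j)$, attained at $j^*$, and let $S_j$ count the serious steps of sweep $j$. By Lemma 7,

$$E_{j+1}=F_{is+jr}(y_{j+1})+r\,d(y_{j+1})\le E_j-r^2S_j+5w+rd^*.$$

Summing and using $Mw=r$, we obtain

$$V'((i+1)s)\le E_M\le E_0-r^2S+5r+sd^*,$$

$$V'((i-1)s)\le F_{(i-1)s}(y_{j^*})=E_{j^*}-(s+j^*r)d^*\le E_0+5r-sd^*.$$

The terms $sd^*$ cancel in the average, which proves (8).

By Lemma 7, the crossing makes at most $3S+5/r$ local steps. Its tracker costs $\tilde{\mathcal O}((1+rS)M^2r^{-2})$ calls, and its pool estimates cost $\tilde{\mathcal O}(Mr^{-2})$. Since $M^2\le2/r$, the total is $\tilde{\mathcal O}((S+1/r)r^{-2})=\tilde{\mathcal O}(\Lambda r^{-4})$. ∎

> **Algorithm 2: random-walk continuation on $\mathcal B$.**
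>
> **Exploration.** Run $R=\lceil9\ln(6M/r^3)\rceil$ epochs as follows.
>
> 1. Reset the pool to $\{x^0\}$ and set $i=0$.
> 2. While $|i|<2m$, cross cell $i$ if it is active, and then add an independent uniform sign to $i$. Abandon the epoch as soon as its total load exceeds $2600$.
> 3. If the epoch was not abandoned, it *serves* every cell that it crossed at least $m$ times. For each cell served for the first time, keep its crossing of least load in this epoch.
>
> **Selection.** Run a new tracker of accuracy $\alpha=r^2/a$ along each kept crossing. In each of its sweeps, select the recorded pair that minimizes $|u-\tilde h(x)|$. For $\varkappa\in\mathcal B$, return the point selected at level $r\lfloor\varkappa/r\rfloor$.

**Lemma 9.** *Conditionally on earlier epochs, an epoch serves any given active cell with probability at least $1/9$. The crossings kept from one epoch have at most $2600M/r$ serious steps in total.*

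*Proof.* Consider the epoch without the rule for abandoning it. By the gambler's ruin formula, a walk at $i$ reaches $\pm2m$ before returning to $i$ with probability

$$\pi_i=\frac12\Big(\frac1{2m-i}+\frac1{2m+i}\Big)=\frac{2m}{4m^2-i^2}.$$

The expected number of visits to $i$ is at most $1/\pi_i\le2m$. Hence the number $A$ of crossings satisfies $\mathbb EA\le6Mm\le12/r$.

Let $i_t$ be the position of the walk at time $t$, let $V_t$ describe the pool on arrival, and put $U_t=V_t(i_ts)$. At an inactive cell, $U_t$ does not increase in conditional expectation, by concavity. At an active cell, (8) bounds the average of $U_{t+1}$ over the next sign.

We have $U_0=h(x^0)$. Since $|i_ts|\le4$ and $d\le\frac12$, we also have $U_t\ge h(x^0)-3$. Telescoping up to the exit time, and applying monotone convergence, gives

$$\mathbb E\sum r^2S\le6+22r\,\mathbb EA,$$

where the sum runs over all crossings. The expected total load is therefore at most $6+23\cdot12=282$. By Markov's inequality, the epoch is abandoned with probability less than $1/9$.

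An active index $i\in[0,m]$ is reached with probability $2m/(2m+i)\ge2/3$. Since $\pi_i\le2/(3m)$, it is then visited at least $m$ times with probability at least $1/3$. So it is served with probability at least $\frac29-\frac19=\frac19$.

Finally, each kept crossing carries at most a fraction $1/m$ of the load spent on its cell. The kept loads thus sum to at most $2600/m\le2600Mr$. Dividing by $r^2$ proves the last claim. ∎

**Theorem 10.** *Under Assumptions 1 and 2, for every nonempty $\mathcal K\subset[0,1]$ and every $\varepsilon$ below an absolute constant,*

$$c\,(1+W(\mathcal K,\varepsilon))\,\varepsilon^{-2}\ \le\ N(\mathcal K,\varepsilon)\ \le\ \tilde{\mathcal O}\big((1+W(\mathcal K,\varepsilon))\,\varepsilon^{-2}\big).$$

*The method attaining the upper bound satisfies $\mathbb E\big[\sup_{\varkappa\in\mathcal K}G_\varkappa(x_\varkappa)^2\big]\le\varepsilon$. Only $\tilde{\mathcal O}(\varepsilon^{-2})$ of its calls use subgradients.*

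*Proof.* **Lower bound.** If $W\ge1/4$, apply Theorem 3. Otherwise all levels are below $1/2$, and Proposition 4 applies.

**Cost of Algorithm 2.** In an ideal run, exploration uses $\tilde{\mathcal O}(r^{-4})$ calls, by Lemma 8 and the cap on the load. There are at most $3M$ kept crossings, with at most $2600RM/r$ serious steps in total. By Lemma 5, selection uses $\tilde{\mathcal O}(a^2Mr^{-4})$ calls, and it needs loss values only.

**Accuracy.** By Lemma 9, all active cells are served with probability at least $1-3Me^{-R/9}\ge1-r^3/2$. Suppose they are. Let $\varkappa\in\mathcal B$ and $\varkappa'=r\lfloor\varkappa/r\rfloor\le a$.

By Lemma 7, the kept sweep at level $\varkappa'$ recorded a pair with offset in $[0,r^2)$. That pair has $|u-\tilde h(x)|\le r^2+\alpha\le2\alpha$. The selected pair $(x,u)$ therefore has offset $|b|\le3\alpha$. For all $y\in X$,

$$|F^b_{\varkappa'}(y)-b-F_{\varkappa'}(y)|\le\varkappa'|b|\le3r^2.$$

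The null step at $(x,u)$ now gives $\Gamma_{\varkappa'}(x)\le35r^2$. Since $|\varkappa-\varkappa'|\le r$ and $d$ is $\frac12$-Lipschitz, $\Gamma_\varkappa(x)\le36r^2$. Lemma 2 yields $G_\varkappa(x)\le144r$.

**Real runs.** An ideal run performs $\mathcal O(Rr^{-2})=\mathcal O(r^{-3})$ local steps, tracker estimates and pool estimates. Each fails with conditional probability at most $\beta=c_2r^6$. For small $c_2$, the real and ideal runs therefore agree with probability at least $1-r^3/2$.

We stop the real run and return $x^0$ if it would exceed the call bound for ideal runs, or if it cannot complete the selection. With probability at least $1-r^3$, it then satisfies $G_\varkappa(x_\varkappa)\le144r$ on all of $\mathcal B$.

**Splitting $\mathcal K$.** Let $a$ range over $1,\frac12,\frac14,\dots,a_*$, where $a_*\in[r,2r)$. Apply Algorithm 2 to each nonempty band $\mathcal K\cap(a/2,a]$, taking $\mathcal K\cap[0,a_*]$ as the last band.

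In the last band, $M=1$. In any other band, take $k=\max\{1,\lfloor M/145\rfloor\}\ge M/290$ of the $M$ separated points. They are admissible in (2), so $a^2M\le1160\,W$.

There are at most $1+\log_2(1/r)\le1/r$ bands. This proves both bounds on the number of calls, and shows that all bands succeed with probability at least $1-r^2$. Since always $G_\varkappa\le3$,

$$\mathbb E\Big[\sup_{\varkappa\in\mathcal K}G_\varkappa(x_\varkappa)^2\Big]\le(144^2+9)\,r^2\le\varepsilon.\qquad\blacksquare$$

**Remark 11.** The table in Section 1 follows from (2). An admissible tuple in $[0,a]$ satisfies $k(k-1)\sqrt\varepsilon\le a$. Conversely, $[a/2,a]$ contains one with $k=\max\{1,\lfloor(a/2)^{1/2}\varepsilon^{-1/4}\rfloor\}$. Hence

$$1+W([0,a],\varepsilon)=\Theta\big(1+a^{5/2}\varepsilon^{-1/4}\big).$$

In particular, all levels up to $\varepsilon^{1/10}$ together cost only $\tilde{\mathcal O}(\varepsilon^{-2})$ calls. On the grid $\{1/m,\dots,1\}$, admissible tuples have $k\le\min\{m,2\varepsilon^{-1/4}\}$. The upper half of the grid contains one with $k=\max\{1,\lfloor\frac14\min\{m,\varepsilon^{-1/4}\}\rfloor\}$.

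### 4.4 Remarks on the assumptions

If $h$ can be evaluated exactly, selection needs no oracle calls, and the whole interval $[0,1]$ costs $\tilde{\mathcal O}(\varepsilon^{-2})$. The additional factor $\varepsilon^{-1/4}$ is thus the price of not knowing the inner mean.

Our bounds count loss evaluations. Under Assumption 2, this is also the number of data points, up to a factor of two. If data can be stored, the two counts separate. The points examined during selection are fixed before it starts, and its analysis is a union bound, so all its estimates can share one fresh sample. Then $\tilde{\mathcal O}(\varepsilon^{-2})$ distinct data points suffice for $[0,1]$, while Theorem 3 still forces $\Omega(\varepsilon^{-9/4})$ evaluations.

Arithmetic operations and projections onto intersections of $X$ with balls are not counted. The constants have not been optimized for practical use.

## 5. Conclusion

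For weakly convex losses under Assumptions 1 and 2, we characterized the oracle complexity of mean–semideviation robust learning over every set of robustness levels, up to logarithmic factors. The $\mathcal O(\varepsilon^{-3})$ guarantee for one level improves to $\tilde{\mathcal O}(\varepsilon^{-9/4})$ for all levels at once. The exponent $9/4$ cannot be lowered, even for smooth convex losses. We leave open the exact logarithmic factors and the complexity on bounded domains of fixed dimension.
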